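\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.3cm,right=3.3cm,top=3.3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Kpg}{K^{\mathrm{pg}}}
\newcommand{\de}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
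\newcommand{\step}[1]{\smallskip\underline{\itshape Step #1}.}

\title[Optimal patrols against diffusing pirates]{Optimal patrols against diffusing pirates and a sharp upper bound for the Wiener sausage with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve an optimal patrol problem for an open-sea variant of Orlando's mean-field model of maritime crime. Pirates are initially spread uniformly, move as Brownian motions, and are intercepted at a rate that decreases with the distance from a guard ship. For one or two guard ships of bounded speed, and for every time horizon, the deterministic controls that maximize the expected number of interceptions are exactly the straight courses at full speed, two ships sailing directly away from each other. For smooth kernels this remains true when pirates are repelled by the guards, if the repulsion is radial and small enough in terms of the horizon and the other data. The underlying inequality shows that, in every dimension $d\geq 2$, a linear drift maximizes the expected volume of the Wiener sausage under a speed constraint. For any number of guards and no repulsion, we also prove a Kneser--Poulsen principle: a continuous expansion of the tracks cannot decrease the expected number of interceptions.
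\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In many multi-agent systems a few controlled agents act on a large population of which only the density is known. Mean-field theory turns this situation into an optimal control problem for a PDE coupled with ODEs, see \cite{FPR}. For maritime piracy, a macroscopic system of this type was proposed by Coclite, Garavello, and Spinolo \cite{CGS}, and Orlando \cite{Orl} derived a related one from a finite fleet of commercial, pirate, and guard ships. In \cite{Orl} the pirates are driven by Brownian motions and the guards by bounded deterministic controls. The results there concern the existence of optimal controls and their behavior in the mean-field limit. They leave open the question of which course a guard ship should steer.

We answer this question for a patrol of the open sea, where nothing is known about the position of the pirates. The density $\rho$ of pirates and the tracks $Z_1,\dots,Z_L$ of the guards solve
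\begin{equation}\label{eq:intro}
\left\{
\begin{aligned}
&\de_t\rho-\kappa\Delta\rho+\operatorname{div}\Big(\frac{\eps}{L}\sum_{\ell=1}^L\Kpg(\cdot-Z_\ell(t))\,\rho\Big)=-\sum_{\ell=1}^L A(\cdot-Z_\ell(t))\,\rho\,,\qquad \rho(0)\equiv 1\,,\\
&\frac{\d Z_\ell}{\d t}(t)=u_\ell(t)\,,\qquad |u_\ell(t)|\leq\bar v\,.
\end{aligned}
\right.
\end{equation}
Here $\eps\Kpg$ is the repulsion of pirates by guards, and $A\geq0$ is a radially non-increasing interception rate. We maximize the expected number of interceptions
\[
\sum_{\ell=1}^L\int_0^T\!\!\int A(y-Z_\ell(t))\,\rho(t,y)\,\d y\,\d t\,.
\]
The left-hand side of the PDE is that of \cite{Orl} in the absence of commercial traffic. We depart from \cite{Orl} by adding a sink, as in \cite{CGS}, by starting from a uniform density, and by neglecting the mutual repulsion of the guards. Accordingly, we count interceptions in place of contacts with commercial ships.

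For $\eps=0$ this is a problem of search for diffusing targets by a searcher of bounded speed. We refer to \cite{Sto} for search theory, and to \cite{Hel,Man} for computations of the probability of detecting a diffusing target. Straight motion is often expected to be the best search strategy in a uniform field of targets, on the basis of heuristics and of comparisons within special families of motions \cite{BLMV,JPB}. For targets at rest and a sensor of fixed range this is elementary, since a segment has the largest tubular neighborhood among curves of given length. The related noiseless problem of escape from a ball is treated in \cite{TW}. With diffusion, the comparison fails for individual realizations of the noise, and the functional is not concave in the control.

The closest rigorous result is the inequality of Peres and Sousi \cite{PS}, conjectured in \cite{PSSS}, which identifies the \emph{worst} patrol. If $W$ is a Brownian motion and $B_r(y)$ is the ball of radius $r$ centered at $y$, then
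\[
\Sigma(f):=\E\,\vol\Big(\bigcup_{t\leq T}B_r\big(W(t)+f(t)\big)\Big)
\]
is smallest when $f$ is constant. In Section~\ref{sec:chains} we prove the sharp inequality in the opposite direction, which to our knowledge is new: for $d\geq2$ and all $T,r>0$,
\begin{equation}\label{eq:intro-sausage}
|f'|\leq\bar v\quad\Longrightarrow\quad \Sigma(f)\leq\Sigma(t\mapsto\bar v\,t\,e_1)\,.
\end{equation}
Theorem~\ref{thm:sausage} also allows variable radii and speeds, and isotropic stable noise.

The proof has two parts. First, if all the sensors are centered in a half-space, reflecting any group of them across its boundary does not decrease the expected number of detections. This is a two-point rearrangement in the spirit of \cite{BS}, carried out with the cluster decomposition of Fortuin--Kasteleyn and Wolff \cite{FK,Wol}. Second, such reflections can be used to unfold a chain, as in the Erd\H{o}s--Nagy theorem \cite{Nag} and in \cite{HW}. The unfolding may stop at a zigzag contained in a line. We get past these zigzags by observing that their end-to-end distances take only finitely many values.

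In Section~\ref{sec:optimal} we solve the control problem for $\eps=0$ and $L\leq2$. The maximizers are exactly the straight courses at full speed, and two guards must sail directly away from each other (Theorem~\ref{thm:optimal}). No smallness of $\kappa$, $A$, or $T$ is required. If the fuel cost of \cite{Orl} is included, all optimal courses are still straight. For any $L$, straight courses in distinct directions are optimal up to an error bounded uniformly in $T$ (Proposition~\ref{prop:fleet}). We also prove a stability estimate. It is used in Section~\ref{sec:repulsion} to show that, for $L\leq 2$, $C^3$ kernels, and fixed $T$, the maximizers do not change when $\eps$ is small (Theorem~\ref{thm:repulsion}).

In Section~\ref{sec:expansion} we compare general tracks of any number of guards, with $\eps=0$. Csik\'os \cite{Csi} proved that the volume of a union of balls does not decrease when the centers are moved continuously apart. Theorem~\ref{thm:expansion} extends this Kneser--Poulsen principle to diffusing targets. In particular $\lambda\mapsto\Sigma(\lambda f)$ is non-decreasing on $[0,+\infty)$ for every continuous $f$, which refines the inequality $\Sigma(0)\leq\Sigma(f)$. The proof uses the random-walk representation of \cite{BFS,Dyn}. Combined with the lifting idea of Bezdek and Connelly \cite{BC}, it also gives, for $d\leq2$, a comparison under arbitrary expansions for the probability of \emph{staying} in a moving ball (Theorem~\ref{thm:tube}).

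We do not determine the exact maximizers for $L\geq3$ or for strong repulsion. Nor do we know whether continuity of the expansion can be dropped in Theorem~\ref{thm:expansion}.

\section{Notation and preliminary results}

\subsection{Basic notation}
We work in $\R^d$, the sea corresponding to $d=2$. Balls are open. A function is \emph{radially non-increasing} if it is a non-increasing function of $|y|$. The letters $c,C$ stand for positive constants that do not depend on the control.

We call $(\xi(t))_{t\geq0}$ an \emph{isotropic unimodal process} if $\xi(0)=0$, its paths are right-continuous, and its increments are independent and have radially non-increasing densities. Isotropic stable processes are examples. Subsection~\ref{subsec:sensors} and Section~\ref{sec:chains} apply to any such process. Everywhere else $\xi=\sqrt{2\kappa}\,W$, where $\kappa>0$ and $W$ is a standard Brownian motion, and $p_\tau$ is the law of $\xi(\tau)$, identified with its density for $\tau>0$.

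\subsection{Finite families of sensors}\label{subsec:sensors}
A \emph{sensor} is an integrable, radially non-increasing function $\phi\colon\R^d\to[0,1]$. Fix sensors $\phi_0,\dots,\phi_n$ and times $t_0,\dots,t_n\geq0$. The times need not be ordered or distinct. For $z=(z_0,\dots,z_n)\in(\R^d)^{n+1}$ write $\Phi_i:=\phi_i(x+\xi(t_i)-z_i)$ and set
\begin{equation}\label{eq:VS}
V(z):=\int_{\R^d}\E\Big(1-\prod_{i=0}^n(1-\Phi_i)\Big)\,\d x\,,\qquad
S(z):=\sum_{i<j}\int_{\R^d}\E(\Phi_i\Phi_j)\,\d x\,.
\end{equation}
Thus $V$ is the expected mass of targets detected at least once, and $S$ measures repeated detections. We also put
\[
\Pi:=\prod_{i=0}^n(1-\sup\phi_i)\,.
\]
Both $V$ and $S$ are finite and invariant under isometries of $\R^d$. Replacing $\phi_i$ by another function $\tilde\phi_i$ with values in $[0,1]$ changes $V$, and each term of $S$, by at most $\|\phi_i-\tilde\phi_i\|_{L^1}$. Since translations are continuous in $L^1$, it follows that $V$ and $S$ are continuous in $z$ and, in the Brownian case, in the times $t_i$.

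\subsection{The pair kernel}
Let $A\colon\R^d\to[0,+\infty)$ be Lipschitz, compactly supported, radially non-increasing, and not identically zero. Put $\Gamma_\tau:=A*A*p_\tau$. For $R>0$ and $\tau$ in a compact subset of $(0,+\infty)$, there is $c>0$ such that
\begin{equation}\label{eq:Gamma}
\Gamma_\tau(y)-\Gamma_\tau(y')\geq c\,(|y'|^2-|y|^2)\qquad\text{whenever }|y|\leq|y'|\leq R\,.
\end{equation}
Indeed, $A*A$ is radially non-increasing, so its gradient is $-g(y)y$ with $g\geq0$ radial and nonzero. For $0\leq r\leq R$,
\[
-\de_1\Gamma_\tau(re_1)=\frac{2}{(4\pi\kappa\tau)^{d/2}}\int_{\{y_1>0\}}g(y)\,y_1\,e^{-\frac{r^2+|y|^2}{4\kappa\tau}}\sinh\Big(\frac{ry_1}{2\kappa\tau}\Big)\,\d y\geq 2c\,r\,,
\]
and \eqref{eq:Gamma} follows by integration.

\section{Description of the model}

\subsubsection*{Guard ships}
Fix $T,\bar v>0$ and starting points $Z^0_1,\dots,Z^0_L$. A \emph{control} is a measurable function $u=(u_1,\dots,u_L)$ on $[0,T]$ with $|u_\ell|\leq\bar v$. Its tracks are $Z_\ell(t)=Z_\ell^0+\int_0^tu_\ell(s)\,\d s$.

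\subsubsection*{Pirate ships}
The kernel $\Kpg$ is Lipschitz, compactly supported, and of the form $\Kpg(y)=k(|y|)\,y$. The pirate starting from $x$ follows the unique pathwise solution of
\begin{equation}\label{eq:Y}
Y^x(t)=x+\xi(t)+\frac{\eps}{L}\sum_{\ell=1}^L\int_0^t\Kpg(Y^x(s)-Z_\ell(s))\,\d s\,.
\end{equation}

\subsubsection*{Interceptions}
Let $A$ be as in the previous section. Given its path, the pirate is still free at time $t$ with probability $e^{-I^x(t)}$, where
\[
I^x(t):=\sum_{\ell=1}^L\int_0^tA(Y^x(s)-Z_\ell(s))\,\d s\,.
\]
By It\^o's formula, the measures defined by $\int\zeta\,\d\rho(t):=\int\E\big(\zeta(Y^x(t))e^{-I^x(t)}\big)\,\d x$ solve the PDE in \eqref{eq:intro} in the sense of distributions. The expected number of interceptions equals
\begin{equation}\label{eq:A}
\cA_\eps(Z):=\int_{\R^d}\E\big(1-e^{-I^x(T)}\big)\,\d x\,.
\end{equation}
We take \eqref{eq:A} as the definition, for arbitrary continuous tracks. For tracks in a bounded set, the integrand vanishes when $|x|>C+\|\xi\|_\infty$, so $\cA_\eps$ is finite. It does not change when one isometry is applied to all the tracks.

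\subsubsection*{Optimal control}
We write $\cA:=\cA_0$, and $\cA_\eps(u)$ for the value on the tracks of $u$. The main problem is to maximize $\cA_\eps$. For $\eps=0$ we also consider the problem with a fuel cost, namely the minimization of
\[
\cJ(u):=\frac12\int_0^T|u(t)|^2\,\d t-\mu\,\cA(u)\,,\qquad\mu>0\,.
\]

\subsubsection*{Discretization in time}
Let $h=T/m$. Consider $Lm$ sensors, all equal to $\phi:=1-e^{-hA}$, placed at the points $Z_\ell(jh)$ at the times $jh$, for $1\leq j\leq m$ and $1\leq\ell\leq L$. For this family $\Pi=e^{-LT\|A\|_\infty}$, and as $m\to+\infty$
\begin{equation}\label{eq:discrete}
V\to\cA(Z)\,,\qquad S\to\cS(Z):=\frac12\sum_{\ell,\ell'=1}^L\int_0^T\!\!\int_0^T\Gamma_{|t-t'|}\big(Z_\ell(t)-Z_{\ell'}(t')\big)\,\d t\,\d t'\,.
\end{equation}
For the first limit, $-\log\prod_i(1-\Phi_i)$ is a Riemann sum for $I^x(T)$, and dominated convergence applies. For the second, $h^{-2}\phi*\phi*p_\tau\to\Gamma_\tau$ uniformly in $\tau\geq0$ and $y$, and $\Gamma_\tau(y)$ is bounded and jointly continuous.

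\section{Straightening a chain of sensors}\label{sec:chains}

In this section $\xi$ is any isotropic unimodal process.

\subsection{Flips}

\begin{definition}
A configuration $z'$ is a \emph{flip} of $z$ if there is a closed half-space $H$ containing all the points $z_i$ such that $z'$ is obtained by reflecting some of these points across $\de H$.
\end{definition}

\begin{proposition}\label{prop:flip}
If $z'$ is a flip of $z$, then $V(z')+\Pi S(z')\geq V(z)+\Pi S(z)$.
\end{proposition}

\begin{proof}
Let $\sigma$ be the reflection across $\de H$, and let $N$ be the set of indices of the reflected points. We shall use that
\begin{equation}\label{eq:closer}
|y-y'|\leq|\sigma y-y'|\qquad\text{for }y,y'\in H\,.
\end{equation}

\step{1} (Decomposition into clusters) Let $\tau_1<\dots<\tau_m$ be the distinct values of the $t_i$, and write $t_i=\tau_{a(i)}$. Under $\d x\otimes\P$, the points $y_a=x+\xi(\tau_a)$ have joint density $\prod_{a<m}\pi_a(y_{a+1}-y_a)$, with $\pi_a$ radially non-increasing.

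Describe $y_a$ by a point $\bar y_a\in H$ and a sign $\eta_a$, with $y_a=\bar y_a$ if $\eta_a=+$ and $y_a=\sigma\bar y_a$ if $\eta_a=-$. Put $\pi_a^+:=\pi_a(\bar y_{a+1}-\bar y_a)$ and $\pi_a^-:=\pi_a(\sigma\bar y_{a+1}-\bar y_a)$. Then
\[
\pi_a(y_{a+1}-y_a)=\pi_a^-+(\pi_a^+-\pi_a^-)\,\mathbf 1_{\{\eta_a=\eta_{a+1}\}}\,,
\]
and both terms are nonnegative by \eqref{eq:closer}. Expand the product over $a$. Each resulting term corresponds to a partition of $\{1,\dots,m\}$ into intervals, which we call clusters. It gives equal weight to all the sign vectors that are constant on every cluster, and zero weight to the others.

These weights are nonnegative and do not depend on $z$. It is therefore enough to fix $\bar y$ and the clusters, and to prove the inequality when $\int\E(\cdot)\,\d x$ in \eqref{eq:VS} is replaced by the average over independent fair signs, one for each cluster.

\step{2} (Change of $V$) Set
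\[
\varphi_i^+:=\phi_i(\bar y_{a(i)}-z_i)\,,\qquad\varphi_i^-:=\phi_i(\sigma\bar y_{a(i)}-z_i)\,,\qquad\delta_i:=\varphi_i^+-\varphi_i^-\,.
\]
By \eqref{eq:closer}, $\delta_i\geq0$. Reflecting $z_i$ interchanges $\varphi_i^+$ and $\varphi_i^-$.

We identify a cluster $K$ with the set of indices $i$ such that $a(i)\in K$, and put
\[
F_K^\pm:=\prod_{i\in K\setminus N}(1-\varphi_i^\pm)\,,\qquad G_K^\pm:=\prod_{j\in K\cap N}(1-\varphi_j^\pm)\,,\qquad\Pi_K:=\prod_{i\in K}(1-\sup\phi_i)\,.
\]
The contributions to $V(z)$ and $V(z')$ are $1-\prod_KP_K$ and $1-\prod_KQ_K$, where
\[
P_K:=\tfrac12(F_K^+G_K^++F_K^-G_K^-)\,,\qquad Q_K:=\tfrac12(F_K^+G_K^-+F_K^-G_K^+)\geq\Pi_K\,.
\]
Recall that
\begin{equation}\label{eq:products}
\prod_k x_k-\prod_k x'_k\geq\sum_k(x_k-x'_k)\prod_{k'\neq k}x'_{k'}\qquad\text{if }x_k\geq x'_k\geq0\,.
\end{equation}
Applying this to $F_K^--F_K^+$ and to $G_K^--G_K^+$, we get
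\[
P_K-Q_K=\tfrac12(F_K^--F_K^+)(G_K^--G_K^+)\geq\frac{\Pi_K}{2}\sum_{i\in K\setminus N}\ \sum_{j\in K\cap N}\delta_i\delta_j\geq0\,.
\]
A further application of \eqref{eq:products} gives
\begin{equation}\label{eq:gain}
\prod_KP_K-\prod_KQ_K\geq\frac{\Pi}{2}\sum_K\ \sum_{i\in K\setminus N}\ \sum_{j\in K\cap N}\delta_i\delta_j\,.
\end{equation}

\step{3} (Change of $S$) If $i$ and $j$ lie in different clusters, the average of $\Phi_i\Phi_j$ is the product of the averages, and the flip does not change it. It is also unchanged if $i$ and $j$ lie in the same cluster and both or neither are in $N$. In the remaining case it decreases by $\frac12\delta_i\delta_j$. Hence the right-hand side of \eqref{eq:gain} is exactly the contribution to $\Pi(S(z)-S(z'))$, which proves the claim.
\end{proof}

\subsection{From flips to straight chains}
The next statement is purely geometric.

\begin{proposition}\label{prop:geometry}
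Let $d\geq2$. Let $\Psi\colon(\R^d)^{n+1}\to\R$ be continuous, invariant under isometries of $\R^d$, and non-decreasing under flips. If $s_0\leq\dots\leq s_n$ and $|z_i-z_{i-1}|\leq s_i-s_{i-1}$ for all $i$, then
\[
\Psi(z_0,\dots,z_n)\leq\Psi(s_0e_1,\dots,s_ne_1)\,.
\]
\end{proposition}

\begin{proof}
\step{1} (Reduction to fixed lengths) Since $d\geq2$, we can insert between $z_{i-1}$ and $z_i$ a point at distance $(s_i-s_{i-1})/2$ from both. As a function of the enlarged configuration that ignores the new points, $\Psi$ still satisfies the assumptions. We may thus suppose that $|z_i-z_{i-1}|=l_i:=s_i-s_{i-1}$.

Let $\cC$ be the compact set of configurations with these edge lengths and with $z_0=0$. We must show that $\max_\cC\Psi$ is attained at a straight chain. For $\delta\geq0$ define
\[
\cC_\delta:=\{z\in\cC:\Psi(z)\geq\max\nolimits_\cC\Psi-\delta\}\,,\qquad R(\delta):=\max_{z\in\cC_\delta}|z_n|\,.
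\]

\step{2} ($R$ takes finitely many values) Let $z\in\cC_\delta$ satisfy $|z_n|=R(\delta)$. We claim that all the $z_i$ lie on the segment $[0,z_n]$.

Otherwise, let $z_k$ be a point at maximal distance $b>0$ from this segment, so that $0<k<n$. Let $\bar z$ be its nearest point on the segment and $e:=(z_k-\bar z)/b$. Every point $y$ of the segment satisfies $y\cdot e\leq\bar z\cdot e$. Hence $z_i\cdot e\leq\bar z\cdot e+b=z_k\cdot e$ for every $i$. So the half-space $H:=\{y:y\cdot e\leq z_k\cdot e\}$ contains the chain, and both endpoints are at distance at least $b$ from $\de H$.

Reflect $z_{k+1},\dots,z_n$ across $\de H$. The edge lengths are preserved because $z_k\in\de H$, so the new configuration $z'$ belongs to $\cC_\delta$. But
\[
|z_n'|^2=|z_n|^2+4\dist(0,\de H)\dist(z_n,\de H)>R(\delta)^2\,,
\]
a contradiction. The claim follows, and so $R(\delta)$ belongs to the finite set $\{|\pm l_1\pm\dots\pm l_n|\}$.

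\step{3} (Exclusion of zigzags) By compactness, $R(\delta)\to R(0)$ as $\delta\to0$. By Step~2, there is then $\delta>0$ with $R(\delta)=R(0)$. Take $z\in\cC_0$ with $|z_n|=R(0)$. Since $\cC_\delta$ is a neighborhood of $z$ in $\cC$, the configuration $z$ is a local maximizer of $|z_n|$ on the whole of $\cC$.

Choose a unit vector $e$ with $z_n\cdot e=|z_n|$, and suppose that $z_i-z_{i-1}\neq l_ie$ for some $i$. As $d\geq2$, an arbitrarily small rotation of this edge increases its component along $e$. Keeping the other edge vectors fixed, we increase $z_n\cdot e$, and hence $|z_n|$. This is impossible. Therefore all the edges are $l_ie$, and the maximizer $z$ is straight.
\end{proof}

Applying Proposition~\ref{prop:geometry} to $\Psi=V+\Pi S$, we obtain the basic inequality of the paper.

\begin{theorem}\label{thm:chain}
Let $d\geq2$, let $s_0\leq\dots\leq s_n$, and put $z_i^*:=s_ie_1$. If $|z_i-z_{i-1}|\leq s_i-s_{i-1}$ for all $i$, then for all sensors $\phi_i$ and all times $t_i$
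\[
V(z^*)-V(z)\geq\Pi\,\big(S(z)-S(z^*)\big)\geq0\,.
\]
\end{theorem}

The last inequality holds because $|z_i-z_j|\leq|s_i-s_j|$, and each term of $S$ is a convolution of radially non-increasing functions, evaluated at $z_i-z_j$. The order along the chain need not be the order in time. This is what will allow us to treat two guards.

\subsection{The Wiener sausage with drift}

\begin{theorem}\label{thm:sausage}
Suppose that:
\begin{itemize}
\item $d\geq2$ and $\xi$ is an isotropic unimodal process;
\item $r\colon[0,T]\to(0,+\infty)$ is continuous;
\item $s\colon[0,T]\to\R$ is continuous and non-decreasing;
\item $f\colon[0,T]\to\R^d$ satisfies $|f(t)-f(t')|\leq|s(t)-s(t')|$ for all $t,t'$.
\end{itemize}
Then
\[
\E\,\vol\Big(\bigcup_{t\leq T}B_{r(t)}\big(\xi(t)+f(t)\big)\Big)\leq\E\,\vol\Big(\bigcup_{t\leq T}B_{r(t)}\big(\xi(t)+s(t)e_1\big)\Big)\,.
\]
In particular, \eqref{eq:intro-sausage} holds.
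\end{theorem}

\begin{proof}
Take $t_0<\dots<t_n$, $z_i=f(t_i)$, $s_i=s(t_i)$, and let $\phi_i$ be the indicator function of $B_{r(t_i)}(0)$. Since $-\xi$ has the law of $\xi$, Theorem~\ref{thm:chain} is the required inequality for the unions over these times. Let the set of times increase to a countable dense subset of $[0,T]$ containing $T$. The balls are open and the paths are right-continuous, so the unions increase to the full unions. We conclude by monotone convergence.
\end{proof}

\section{Optimal patrols}\label{sec:optimal}

Throughout this section $d\geq2$ and $\eps=0$.

\subsection{One and two guard ships}
For $L=2$ put $D:=|Z_1^0-Z_2^0|$.

\begin{definition}
For $L=1$, a control is \emph{straight} if $u_1=|u_1|\,e$ a.e.\ for some unit vector $e$. For $L=2$, a control is \emph{straight} if there is a unit vector $e$ such that
\[
Z_1^0-Z_2^0=De\,,\qquad u_1=|u_1|\,e\,,\qquad u_2=-|u_2|\,e\quad\text{a.e.}
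\]
A control has \emph{full speed} if $|u_\ell|=\bar v$ a.e.\ for every $\ell$.
\end{definition}

\begin{theorem}\label{thm:optimal}
Let $L\in\{1,2\}$. Let $u$ be a control, and let $u^*$ be a straight control with $|u_\ell|\leq|u_\ell^*|$ a.e.\ for every $\ell$. Then
\begin{equation}\label{eq:main}
\cA(u^*)-\cA(u)\geq e^{-LT\|A\|_\infty}\big(\cS(u)-\cS(u^*)\big)\geq0\,.
\end{equation}
Moreover, $\cA(u)=\cA(u^*)$ if and only if $u$ is straight and $|u_\ell|=|u^*_\ell|$ a.e.\ for every $\ell$. Consequently:
\begin{enumerate}
\item the maximizers of $\cA$ are exactly the straight controls with full speed;
\item $\cJ$ attains its minimum, and all its minimizers are straight.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{1} (The tracks form one chain) Put
\begin{equation}\label{eq:s}
s_1(t):=\int_0^t|u_1^*|\,,\qquad s_2(t):=-D-\int_0^t|u_2^*|\,,
\end{equation}
the second function being used only if $L=2$. The tracks of $u^*$ are the image of the tracks $s_\ell(t)e_1$ under an isometry. By the triangle inequality, the tracks of $u$ satisfy
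\begin{equation}\label{eq:contraction}
|Z_\ell(t)-Z_{\ell'}(t')|\leq|s_\ell(t)-s_{\ell'}(t')|\qquad\text{for all }\ell,\ell',t,t'\,.
\end{equation}
Order the sensors of the time discretization by the values $s_\ell(jh)$. For $L=2$, this chain runs backward along the second track and then forward along the first. Theorem~\ref{thm:chain} applies to it, and \eqref{eq:discrete} gives \eqref{eq:main}.

\step{2} (Cases of equality) By \eqref{eq:Gamma} and \eqref{eq:contraction}, the integrand of $\cS(u)-\cS(u^*)$ is nonnegative. It is positive wherever $t\neq t'$ and \eqref{eq:contraction} is strict. So if $\cA(u)=\cA(u^*)$, then by continuity \eqref{eq:contraction} is always an equality. The map $s_\ell(t)\mapsto Z_\ell(t)$ then embeds a subset of $\R$ isometrically in $\R^d$. Hence $Z_\ell(t)=Z_1^0+s_\ell(t)e$ for a unit vector $e$, that is, $u$ is straight and has the speeds of $u^*$. The converse follows from invariance under isometries.

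\step{3} (Optimal controls) Statement (1) is the case where $u^*$ has full speed. For (2), the set of controls is weakly compact in $L^2$, weak convergence of controls implies uniform convergence of tracks, and $\cA$ is continuous under the latter by dominated convergence. So $\cJ$ attains its minimum. Given a minimizer $u$, take $u^*$ straight with the same speeds. The fuel costs coincide, hence $\cA(u)\geq\cA(u^*)$, and $u$ is straight by Steps~1 and~2.
\end{proof}

\begin{remark}
Suppose that the pirates start from a Poisson process of unit intensity and move independently. The number intercepted by time $T$ is then a Poisson variable with mean $\cA(u)$. The maximizers in Theorem~\ref{thm:optimal} do not depend on $T$. Among deterministic controls, they therefore make the time of the $k$-th interception stochastically smallest, for every $k$.
\end{remark}

\subsection{Stability}
Let $L\leq2$, let $u^*$ be straight with full speed, and let $s_\ell$ be as in \eqref{eq:s}. Put $\Lambda:=\bar vT$. Let $J=[s_-,s_+]$ be the interval $[0,\Lambda]$ if $L=1$, and $[-D-\Lambda,\Lambda]$ if $L=2$. Denote its midpoint by $r_0$, and set $\omega(r):=\dist(r,\de J)$.

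To a control $u$ we associate the $1$-Lipschitz curve $\gamma\colon J\to\R^d$ with $\gamma(s_\ell(t))=Z_\ell(t)$, affine on $[-D,0]$ if $L=2$. We measure how far it is from a straight line by
\begin{equation}\label{eq:deficit}
\cD(u):=\min_{|e|=1}\int_J\omega(r)\,\big(1-\gamma'(r)\cdot e\big)\,\d r\,.
\end{equation}
This quantity is nonnegative, and it vanishes exactly when $u$ is straight with full speed.

\begin{proposition}\label{prop:stability}
There is $c>0$, depending only on $d,\kappa,\bar v,T,A$, and on $D$ if $L=2$, such that $\cA(u^*)-\cA(u)\geq c\,\cD(u)$ for every control $u$.
\end{proposition}

\begin{proof}
For $a<b$ in $J$ we have
\begin{equation}\label{eq:chord}
(b-a)^2-|\gamma(b)-\gamma(a)|^2=\int_a^b\!\!\int_a^b\big(1-\gamma'(r)\cdot\gamma'(r')\big)\,\d r\,\d r'\,,
\end{equation}
and the integrand is nonnegative. Consider the rectangle
\[
\mathcal R:=\big(s_-,\,s_-+\tfrac{\Lambda}{8}\big)\times\big(s_+-\tfrac{3\Lambda}{8},\,s_+-\tfrac{\Lambda}{4}\big)\,.
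\]
Every $(a,b)\in\mathcal R$ has the form $(s_\ell(t),s_{\ell'}(t'))$ with $|t-t'|\geq T/8$. Keep only these pairs in $\cS(u)-\cS(u^*)$. By \eqref{eq:main} and \eqref{eq:Gamma}, the integral of \eqref{eq:chord} over $\mathcal R$ is at most $C(\cA(u^*)-\cA(u))$.

Let $J_0:=(r_0-\Lambda/8,r_0+\Lambda/8)$. For $r\leq r_0$ and $r'\in J_0$, the set of $(a,b)\in\mathcal R$ with $a<r,r'<b$ has measure $\frac{\Lambda}{8}\min\{\omega(r),\frac{\Lambda}{8}\}\geq c\,\omega(r)$. The mirror image of this argument treats $r\geq r_0$. Therefore
\[
\int_J\omega(r)\,\big(1-\gamma'(r)\cdot\bar e\big)\,\d r\leq C\big(\cA(u^*)-\cA(u)\big)\,,
\]
where $\bar e$ is the mean of $\gamma'$ over $J_0$. Write $\bar e=|\bar e|\,e$ with $|e|=1$. Since $|\bar e|\leq1$, checking the two signs of $\gamma'\cdot e$ shows that $1-\gamma'\cdot e\leq2(1-\gamma'\cdot\bar e)$. This gives the result.
\end{proof}

\subsection{Larger fleets}
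Let $\cA^*_T$ be the maximum of $\cA$ for one guard. Differentiating \eqref{eq:A} along a straight track and reversing time gives
\[
\frac{\d}{\d T}\cA_T^*=\int_{\R^d}A(y)\,\E\exp\Big(-\int_0^TA(y+\xi(t)+\bar vte_1)\,\d t\Big)\,\d y\,.
\]
The right-hand side decreases to a positive limit, because Brownian motion with drift is transient. Thus $\cA^*_T$ grows linearly in $T$.

\begin{proposition}\label{prop:fleet}
For any $L$, every control satisfies $\cA(u)\leq L\cA^*_T$. If $u_1,\dots,u_L$ are distinct constant vectors of length $\bar v$, then $\cA(u)\geq L\cA^*_T-C$, where $C$ depends on these vectors and on the data, but not on $T$.
\end{proposition}

\begin{proof}
Let $a_\ell:=1-\exp(-\int_0^TA(x+\xi(t)-Z_\ell(t))\,\d t)$. The integrand of \eqref{eq:A} lies between $\sum_\ell a_\ell-\sum_{\ell<\ell'}a_\ell a_{\ell'}$ and $\sum_\ell a_\ell$. The upper bound follows from Theorem~\ref{thm:optimal}. For the lower bound, note that
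\[
\int_{\R^d}\E(a_\ell a_{\ell'})\,\d x\leq\int_0^\infty\!\!\int_0^\infty\Gamma_{|t-t'|}\big(Z_\ell(t)-Z_{\ell'}(t')\big)\,\d t\,\d t'\,.
\]
For distinct directions, $|Z_\ell(t)-Z_{\ell'}(t')|\geq c(t+t')-C$. Also $\Gamma_\tau(y)\leq C\,\P(|\xi(\tau)|\geq|y|-C)$. So the last integrand is at most $Ce^{-c(t+t')}$.
\end{proof}

\section{Optimal patrols under weak repulsion}\label{sec:repulsion}

We now restore the repulsion of \cite{Orl}. A small perturbation usually moves a maximizer. Here symmetry and Proposition~\ref{prop:stability} keep it in place.

\begin{theorem}\label{thm:repulsion}
Let $d\geq2$ and $L\in\{1,2\}$, and let $A$ and $\Kpg$ be of class $C^3$. There is $\eps_0>0$, depending on $d,\kappa,\bar v,T,A,\Kpg$, and on $D$ if $L=2$, with the following property. For $|\eps|\leq\eps_0$, the maximizers of $\cA_\eps$ are exactly the straight controls with full speed.
\end{theorem}

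\begin{proof}
Let $u$ be a control, and let $u^*$ be straight with full speed.

\step{1} (A nearby straight configuration) Let $e$ attain the minimum in \eqref{eq:deficit}, and put
\[
\hat Z_\ell(t):=\gamma(r_0)+(s_\ell(t)-r_0)\,e\,,\qquad h_\ell(t):=Z_\ell(t)-\hat Z_\ell(t)=\int_{r_0}^{s_\ell(t)}(\gamma'(r)-e)\,\d r\,.
\]
The tracks $\hat Z$ need not start at the prescribed points. They are, however, congruent to those of $u^*$, so $\cA_\eps(\hat Z)=\cA_\eps(u^*)$ for every $\eps$. Since $|\gamma'-e|^2\leq2(1-\gamma'\cdot e)$, Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:h}
\sum_{\ell}\|h_\ell\cdot e\|_{L^1(0,T)}+\|h\|^2_{L^2(0,T)}\leq C\,\cD(u)\,.
\end{equation}

\step{2} (Derivatives of the functional) Put $g(\eps,\theta):=\cA_\eps(\hat Z+\theta h)$ for $|\eps|,|\theta|\leq1$. For fixed $x$ and a fixed Brownian path, the solution $Y$ of \eqref{eq:Y} with these tracks is a $C^3$ function of $(\eps,\theta)$. With the derivatives of $\Kpg$ evaluated at $Y-\hat Z_\ell-\theta h_\ell$, we have
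\begin{align*}
\de_\theta Y(t)&=\frac{\eps}{L}\sum_\ell\int_0^t\nabla\Kpg\,(\de_\theta Y-h_\ell)\,\d s\,,\\
\de^2_\theta Y(t)&=\frac{\eps}{L}\sum_\ell\int_0^t\Big(\nabla\Kpg\,\de^2_\theta Y+\nabla^2\Kpg[\de_\theta Y-h_\ell,\de_\theta Y-h_\ell]\Big)\,\d s\,.
\end{align*}
Apply Gr\"onwall's inequality to these equations, to their $\eps$-derivatives, and to the $\eps$-derivative of \eqref{eq:Y}. For $j=0,1$ this yields
\[
\|\de_\eps Y\|_\infty\leq C\,,\qquad\|\de_\eps^j\de_\theta Y\|_\infty\leq C\|h\|_{L^1}\,,\qquad\|\de_\eps^j\de^2_\theta Y\|_\infty\leq C\|h\|_{L^2}^2\,,
\]
with $C$ independent of $x$ and of the path. By the chain rule, $I^x(T)$ and $1-e^{-I^x(T)}$ satisfy the same bounds. They vanish for $|x|>C+\|\xi\|_\infty$, so we may differentiate under the integral in \eqref{eq:A}. We obtain
\begin{equation}\label{eq:derivatives}
|\de_\eps\de_\theta g|\leq C\|h\|_{L^1}\,,\qquad|\de_\eps\de_\theta^2g|\leq C\|h\|_{L^2}^2\,.
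\end{equation}
This computation is valid for any continuous $h$ in a fixed bounded set.

\step{3} (Use of symmetry) The quantity $\de_\eps\de_\theta g(\eps,0)$ is linear in $h$. Consider the isometry that fixes the line of $\hat Z$ pointwise and reverses all directions orthogonal to $e$. It preserves $\cA_\eps$, so this quantity vanishes when every $h_\ell$ is orthogonal to $e$. At $\theta=0$ we may therefore replace $h_\ell$ by $(h_\ell\cdot e)\,e$ in the first bound of \eqref{eq:derivatives}. Taylor's formula and \eqref{eq:h} then give
\[
|\de_\eps g(\eps,1)-\de_\eps g(\eps,0)|\leq C\,\cD(u)\,.
\]
Integrating in $\eps$ and using Proposition~\ref{prop:stability}, we find
\[
\cA_\eps(u^*)-\cA_\eps(u)\geq(c-C|\eps|)\,\cD(u)\,.
\]
Any $\eps_0<\min\{1,c/C\}$ has the required property.
\end{proof}

\section{A Kneser--Poulsen principle for diffusing targets}\label{sec:expansion}

In this section $d\geq1$, $L$ is arbitrary, and $\eps=0$.

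\subsection{Derivatives with respect to the mutual distances}
Fix $t_0<\dots<t_n$. Let $\cF$ be the linear span of the functions $q\mapsto e^{-\alpha\cdot q}$ on $[0,+\infty)^{n+1}$, with $\alpha\in[0,+\infty)^{n+1}\setminus\{0\}$. For a configuration $z$ in any Euclidean space, let $\Delta(z)$ be the vector with entries $\Delta_{ij}:=\frac12|z_i-z_j|^2$, $i<j$.

\begin{proposition}\label{prop:formula}
For every $d\geq1$ and $F\in\cF$ there is a smooth function $U^d[F]$ on $\R^{n(n+1)/2}$ such that
\begin{equation}\label{eq:U}
U^d[F](\Delta(z))=\int_{\R^d}\E\,F\Big(\big(\tfrac12|x+\xi(t_i)-z_i|^2\big)_{i=0}^n\Big)\,\d x\qquad\text{for }z\in(\R^d)^{n+1},
\end{equation}
and such that, for $i<j$,
\begin{equation}\label{eq:formula}
\frac{\de U^d[F]}{\de\Delta_{ij}}=-U^d[\mathcal G_{ij}\,\de_i\de_jF]=-U^{d+2}[P_{ij}(-\de)\,\de_i\de_jF]\,.
\end{equation}
Here $\mathcal G_{ij}\colon\cF\to\cF$ is linear and preserves nonnegativity. The polynomial $P_{ij}$ has nonnegative coefficients, has degree at most one in each variable, and does not involve the variables with indices $i$ and $j$.
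\end{proposition}

\begin{proof}
\step{1} (A Gaussian integral) Put $c_i:=1/(2\kappa(t_i-t_{i-1}))$ and $\beta:=2\pi c_1\cdots c_n$. Let $\cL$ be the symmetric tridiagonal matrix with $\langle y,\cL y\rangle=\sum_{i=1}^nc_i|y_i-y_{i-1}|^2$. Its kernel consists of the constant vectors. Under $\d x\otimes\P$, the points $y_i=x+\xi(t_i)$ have density $\prod_i(c_i/2\pi)^{d/2}\,e^{-\langle y,\cL y\rangle/2}$.

Let $F(q)=e^{-\alpha\cdot q}$, and regard $\alpha$ also as a diagonal matrix. Then $\cL+\alpha$ is positive definite; let $g_{ij}(\alpha)$ be the entries of its inverse. Completing the square, the right-hand side of \eqref{eq:U} equals
\[
\Big(\frac{\beta}{\det(\cL+\alpha)}\Big)^{d/2}e^{-\langle z,Mz\rangle/2}\,,\qquad M:=\alpha-\alpha(\cL+\alpha)^{-1}\alpha\,.
\]
Since $(\cL+\alpha)\mathbf 1=\alpha\mathbf 1$, the rows of $M$ sum to zero. Hence $\frac12\langle z,Mz\rangle=-\sum_{i<j}M_{ij}\Delta_{ij}$, and \eqref{eq:U} holds with
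\begin{equation}\label{eq:explicit}
U^d[F](\Delta):=\Big(\frac{\beta}{\det(\cL+\alpha)}\Big)^{d/2}\exp\Big(-\sum_{i<j}\alpha_i\alpha_j\,g_{ij}(\alpha)\,\Delta_{ij}\Big)\,.
\end{equation}
We extend $U^d$ to $\cF$ by linearity, so it suffices to check \eqref{eq:formula} on exponentials. Differentiation in $\Delta_{ij}$ multiplies \eqref{eq:explicit} by $-\alpha_i\alpha_jg_{ij}(\alpha)$, and $\de_i\de_j$ multiplies $F$ by $\alpha_i\alpha_j$. It remains to account for the factor $g_{ij}(\alpha)$ in two ways.

\step{2} (First identity) Let $X$ be the Markov chain on $\{0,\dots,n\}$ with generator $-\cL$, and let $\Theta(t)$ be the vector of its occupation times up to time $t$. By the Feynman--Kac formula,
\[
g_{ij}(\alpha)=\int_0^\infty\E_i\big(e^{-\alpha\cdot\Theta(t)}\,\mathbf 1_{\{X(t)=j\}}\big)\,\d t\,.
\]
So the operator
\[
\mathcal G_{ij}F(q):=\int_0^\infty\E_i\big(F(q+\Theta(t))\,\mathbf 1_{\{X(t)=j\}}\big)\,\d t
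\]
multiplies $e^{-\alpha\cdot q}$ by $g_{ij}(\alpha)$. It clearly preserves nonnegativity.

\step{3} (Second identity) Cramer's rule for a tridiagonal matrix gives
\[
g_{ij}(\alpha)=\frac{\beta\,P_{ij}(\alpha)}{\det(\cL+\alpha)}\,,\qquad P_{ij}(\alpha):=\frac{c_{i+1}\cdots c_j}{\beta}\,\det(\cL+\alpha)_{<i}\,\det(\cL+\alpha)_{>j}\,.
\]
The subscripts denote the principal submatrices on the indicated indices, and an empty determinant is $1$. As polynomials in $\alpha$, the two minors involve disjoint sets of variables and have degree at most one in each. Their coefficients are principal minors of the positive semidefinite matrix $\cL$, hence nonnegative. Finally, the factor $\beta/\det(\cL+\alpha)$ turns $d$ into $d+2$ in \eqref{eq:explicit}.
\end{proof}

\begin{remark}\label{rmk:Bernstein}
Every sensor is a limit in $L^1$ of sensors $b(e^{-|y|^2/2})$, where $b\colon[0,1]\to[0,1]$ is a non-decreasing polynomial with $b(0)=0$. It suffices to check this for a continuous sensor with compact support. Such a sensor has the above form with $b$ continuous, non-decreasing, and zero near $0$, so that $b(w)\leq Cw$. The Bernstein polynomials of $b$ are non-decreasing, take values in $[0,1]$, obey the same linear bound, and converge uniformly. Dominated convergence gives the claim.
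\end{remark}

\subsection{Continuous expansions of the tracks}

\begin{theorem}\label{thm:expansion}
For $\theta\in[0,1]$, let $Z^{(\theta)}$ be an $L$-tuple of continuous tracks in $\R^d$. Suppose that, for all $\ell,\ell',t,t'$:
\begin{itemize}
\item $\theta\mapsto Z^{(\theta)}_\ell(t)$ is continuous;
\item $\theta\mapsto|Z_\ell^{(\theta)}(t)-Z_{\ell'}^{(\theta)}(t')|$ is non-decreasing.
\end{itemize}
Then $\cA(Z^{(\theta)})$ is non-decreasing in $\theta$. For every $r>0$, so is
\[
\E\,\vol\Big(\bigcup_{\ell=1}^L\bigcup_{t\leq T}B_r\big(\xi(t)+Z_\ell^{(\theta)}(t)\big)\Big)\,.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:discrete} and the approximation used for Theorem~\ref{thm:sausage}, it is enough to consider finitely many sensors. We must show that $V(z^{(\theta)})$ is non-decreasing when $z^{(\theta)}$ is continuous and all the functions $\Delta_{ij}(\theta):=\Delta_{ij}(z^{(\theta)})$ are non-decreasing.

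By the continuity properties in Subsection~\ref{subsec:sensors}, we may assume that the times are distinct, and we relabel them in increasing order. By Remark~\ref{rmk:Bernstein}, we may also assume that $\phi_i(y)=b_i(e^{-|y|^2/2})$ with $b_i$ a polynomial as described there. Then $V(z)=U^d[F](\Delta(z))$, where
\[
F(q):=1-\prod_{i=0}^n\psi_i(q_i)\in\cF\,,\qquad\psi_i(q_i):=1-b_i(e^{-q_i})\,.
\]
The $\psi_i$ are nonnegative and non-decreasing, so $\de_i\de_jF\leq0$ for $i\neq j$. By \eqref{eq:U} and the first identity in \eqref{eq:formula}, all the partial derivatives of $U^d[F]$ are nonnegative at $\Delta(z)$, for every $z\in(\R^d)^{n+1}$. The chain rule for continuous functions of bounded variation now gives, for $\theta_1\leq\theta_2$,
\[
V(z^{(\theta_2)})-V(z^{(\theta_1)})=\sum_{i<j}\int_{\theta_1}^{\theta_2}\frac{\de U^d[F]}{\de\Delta_{ij}}(\Delta(\theta))\,\d\Delta_{ij}(\theta)\geq0\,.\qedhere
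\]
\end{proof}

\begin{remark}
The dilations $\lambda Z$, $\lambda\geq0$, form a continuous expansion. Hence $\lambda\mapsto\Sigma(\lambda f)$ is non-decreasing, as stated in the introduction. One may also dilate a single coordinate. If we read $Z_\ell$ as the routes of commercial ships and $A$ as a rate of sighting, this gives a convoy principle for freely diffusing pirates. Scaling the routes toward a common line can only reduce the expected number of pirates who sight at least one ship.
\end{remark}

\subsection{Arbitrary expansions in the plane}
The last result concerns a guard who starts next to a pirate and tries to keep it in range. Anderson's inequality \cite{And} compares a track with its multiples. In the plane it can be compared with any of its contractions.

\begin{theorem}\label{thm:tube}
Let $d\leq2$. Let $f,g\colon[0,T]\to\R^d$ and $r\colon[0,T]\to(0,+\infty)$ be continuous. Suppose that $f(0)=g(0)=0$ and $|f(t)-f(t')|\leq|g(t)-g(t')|$ for all $t,t'$. Then
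\[
\P\big(|\xi(t)-g(t)|\leq r(t)\text{ for all }t\leq T\big)\leq\P\big(|\xi(t)-f(t)|\leq r(t)\text{ for all }t\leq T\big)\,.
\]
\end{theorem}

\begin{proof}
Fix $0=t_0<\dots<t_n\leq T$. Let $F(q):=\prod_ib_i(e^{-q_i})$, with polynomials $b_i$ as in Remark~\ref{rmk:Bernstein}. Each factor is nonnegative and non-increasing, and $P_{ij}(-\de)\,\de_i\de_j$ differentiates each factor at most once. Hence $P_{ij}(-\de)\,\de_i\de_jF\geq0$. By the second identity in \eqref{eq:formula}, the partial derivatives of $U^d[F]$ are nonpositive at $\Delta(z)$ for every configuration $z$ in $\R^{d+2}$.

Since $2d\leq d+2$, this applies to
\[
z_i^{(\theta)}:=\big(\sqrt{1-\theta}\,f(t_i),\ \sqrt\theta\,g(t_i)\big)\in\R^{2d}\,,\qquad\theta\in[0,1]\,.
\]
The entries of $\Delta(z^{(\theta)})$ are affine and non-decreasing in $\theta$. Comparing $\theta=0$ and $\theta=1$, we obtain
\[
\int_{\R^d}\E\prod_{i=0}^n\phi_i\big(x+\xi(t_i)-g(t_i)\big)\,\d x\leq\int_{\R^d}\E\prod_{i=0}^n\phi_i\big(x+\xi(t_i)-f(t_i)\big)\,\d x
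\]
for $\phi_i(y)=b_i(e^{-|y|^2/2})$. By approximation in $L^1$, the same holds for all sensors.

Let $\phi_0$ be the indicator function of $B_\delta(0)$, and for $i\geq1$ let $\phi_i$ be that of the closed ball of radius $r(t_i)$. The expectation of the product over $i\geq1$ is continuous in $x$, because $t_1>0$. Dividing by $\vol(B_\delta(0))$ and letting $\delta\to0$ proves the claim for the times $t_1,\dots,t_n$. We conclude by letting these times increase to a dense subset of $[0,T]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{And} T.~W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. 6 (1955), 170--176.

\bibitem{BLMV} O.~B\'enichou, C.~Loverdo, M.~Moreau, and R.~Voituriez, \emph{Intermittent search strategies}, Rev. Mod. Phys. 83 (2011), 81--129.

\bibitem{BC} K.~Bezdek and R.~Connelly, \emph{Pushing disks apart -- the Kneser--Poulsen conjecture in the plane}, J. Reine Angew. Math. 553 (2002), 221--236.

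\bibitem{BFS} D.~Brydges, J.~Fr\"ohlich, and T.~Spencer, \emph{The random walk representation of classical spin systems and correlation inequalities}, Comm. Math. Phys. 83 (1982), 123--150.

\bibitem{BS} A.~Burchard and M.~Schmuckenschl\"ager, \emph{Comparison theorems for exit times}, Geom. Funct. Anal. 11 (2001), 651--692.

\bibitem{CGS} G.~M. Coclite, M.~Garavello, and L.~V. Spinolo, \emph{A mathematical model for piracy control through police response}, NoDEA Nonlinear Differential Equations Appl. 24 (2017), Art.~48.

\bibitem{Csi} B.~Csik\'os, \emph{On the volume of the union of balls}, Discrete Comput. Geom. 20 (1998), 449--461.

\bibitem{Dyn} E.~B. Dynkin, \emph{Gaussian and non-Gaussian random fields associated with Markov processes}, J. Funct. Anal. 55 (1984), 344--376.

\bibitem{FPR} M.~Fornasier, B.~Piccoli, and F.~Rossi, \emph{Mean-field sparse optimal control}, Philos. Trans. R. Soc. A 372 (2014), 20130400.

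\bibitem{FK} C.~M. Fortuin and P.~W. Kasteleyn, \emph{On the random-cluster model. I}, Physica 57 (1972), 536--564.

\bibitem{HW} J.~M. Hammersley and D.~J.~A. Welsh, \emph{Further results on the rate of convergence to the connective constant of the hypercubical lattice}, Quart. J. Math. 13 (1962), 108--110.

\bibitem{Hel} O.~Hellman, \emph{Optimal search for a randomly moving object in a special case}, J. Appl. Probab. 8 (1971).

\bibitem{JPB} A.~James, M.~J. Plank, and R.~Brown, \emph{Optimizing the encounter rate in biological interactions: ballistic versus L\'evy versus Brownian strategies}, Phys. Rev. E 78 (2008), 051128.

\bibitem{Man} M.~Mangel, \emph{Probability of success in the search for a moving target}, Oper. Res. 30 (1982), 216--222.

\bibitem{Orl} G.~Orlando, \emph{Mean-field optimal control in a multi-agent interaction model for prevention of maritime crime}, arXiv:2212.05341 (2022).

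\bibitem{PSSS} Y.~Peres, A.~Sinclair, P.~Sousi, and A.~Stauffer, \emph{Mobile geometric graphs: detection, coverage and percolation}, Probab. Theory Related Fields 156 (2013), 273--305.

\bibitem{PS} Y.~Peres and P.~Sousi, \emph{An isoperimetric inequality for the Wiener sausage}, Geom. Funct. Anal. 22 (2012), 1000--1014.

\bibitem{Sto} L.~D. Stone, \emph{Theory of Optimal Search}, Academic Press, New York, 1975.

\bibitem{Nag} B.~de Sz.-Nagy, \emph{Solution of problem 3763}, Amer. Math. Monthly 46 (1939), 176--177.

\bibitem{TW} D.~Treeby and E.~Wang, \emph{Straight-line optimality in Bellman's lost-in-a-forest problem for Euclidean balls}, arXiv:2601.21867 (2026).

\bibitem{Wol} U.~Wolff, \emph{Collective Monte Carlo updating for spin systems}, Phys. Rev. Lett. 62 (1989), 361--364.

\end{thebibliography}

\end{document}
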